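\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqd}{\stackrel{\mathcal D}{=}}
\newcommand{\MMD}{\mathrm{MMD}}

\begin{document}

\title{\Large Two Periods Identify Multivariate Distributional Difference-in-Differences without Monotonicity, under Smooth Noise and Light Latent Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributional Difference-in-Differences (DiD) usually builds the counterfactual from a monotone or optimal transport map. Such a map can mistake a change in transitory noise for a treatment effect. We show that paired observations can replace the monotonicity assumption. In our model, a latent vector undergoes an unknown drift, receives an independent shock of unknown law in each period, and is observed through unknown measurable injections into arbitrary Polish spaces. We prove that two periods identify the latent dimension, the baseline coordinates up to an affine map, and the treated group's counterfactual and treated laws at almost every latent value. The main conditions are that the baseline shock has a characteristic function with Gaussian decay, the drift has a Lipschitz inverse, the control latent law dominates the treated one and has a density bounded below on some ball, and the tail exponents $\gamma\le2$ of the baseline shock and $\beta$ of the drifted latent vector satisfy $1/\gamma+1/\beta<1$. The post-period shock may have any law. Identification fails at $\gamma=\beta=2$, and it fails for exponential shocks. On compact subclasses of the model, we obtain consistent kernel tests of finite-sample level for marginal and type-specific treatment effects.
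\end{abstract}

\section{Introduction}\label{sec:intro}

Difference-in-Differences (DiD) uses a control group to learn what would have happened to a treated group without treatment. Write $(Y_0,Y_1)$ and $(Y_0^*,Y_1^*)$ for the pre- and post-period outcomes of a control unit and a treated unit, with marginal laws $\mu_t$ and $\mu_t^*$. Let $\tilde Y_1\sim\tilde\mu_1$ be the treated unit's counterfactual untreated outcome. Parallel trends in means gives
\[
\tau_{\rm ATT}=\E[Y_1^*-\tilde Y_1]=\E[Y_1^*-Y_0^*]-\E[Y_1-Y_0].
\]
The two-way fixed-effects model behind this formula allows transitory shocks whose law changes over time. It requires the analyst to know the scale on which unit effects and shocks add.

The Changes-in-Changes (CiC) model of \citet{AI} removes this requirement and recovers all of $\tilde\mu_1$. It transports $\mu_0^*$ by the increasing map that carries $\mu_0$ to $\mu_1$. \citet{TGR} extend the construction to vectors by using the optimal transport (OT) map. \citet{BLX} turn the scalar construction into a test for paired data, comparing $\mu_1^*$ with the transported law by a maximum mean discrepancy (MMD).

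A rejection by that test indicates a treatment effect only if the transported law is the true counterfactual. There are two reasons why it may not be. If the variance of the shocks changes, there need not be any invertible map that transports both groups (Section~\ref{sec:examples}, Scenario~I). And for vector outcomes, the untreated evolution need not be an OT map. That property depends on the coordinates in which outcomes are recorded.

Both restrictions are absent from the model
\begin{equation}\label{eq:model}
Y_0=h_0(A+\varepsilon_0),\qquad Y_1=h_1\bigl(d(A)+\varepsilon_1\bigr).
\end{equation}
Here $A\in\R^p$ is the unit's latent type, $d$ is the drift, $\varepsilon_t$ is a shock, and $h_t$ is an injective production function. All of these, including $p$, are unknown. Since $h_0$ and $h_1$ are arbitrary, the marginal laws say almost nothing about the other components. This leads to the following question:
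\begin{center}
\emph{Can the dependence between two periods identify the counterfactual when neither the outcome scale nor any form of monotonicity is available?}
\end{center}

Earlier answers need more information. When the scale is known, \citet{BS} recover counterfactual laws from characteristic functions. Two measurements on a known scale also identify additive latent-variable models \citep{Kot,SH,HSS}. The closest result of this kind is Corollary~4 of \citet{GLL}, which treats \eqref{eq:model} in any dimension when both $h_t$ are the identity and the signal has tails lighter than Gaussian.

When the scale is unknown, two periods suffice for scalar monotone transformations if the shocks have the extreme-value law \citep{Hon}, or if there are suitable regressors and stationary shocks \citep{BMP}. Other approaches use at least three measurements \citep{HS,Evd,Fre}; see \citet{Ish} for treatment effects. For smooth nonlinear mixtures of vectors, \citet{Gre} use two noisy views. They assume independent source coordinates and recover the corrupted sources up to coordinatewise transformations.

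Our approach rests on one observation. If some coordinate system for $Y_0$ contains a smooth shock independent of the rest of the model, then plane waves in those coordinates are almost unpredictable from $Y_1$. We show that, within our model, this property singles out the coordinates up to an affine map. The paper makes three contributions.

First, we prove that the law of $(Y_0,Y_1)$ determines $p$ and determines $h_0$ up to an affine map (Theorem~\ref{thm:main}). We require a smooth baseline shock, light latent tails, a drift with a Lipschitz inverse, and types that fill some ball. The production functions need only be Borel and injective. The coordinates of the type, and those of each shock, may be dependent. To our knowledge, no earlier two-period result allows such production functions together with a nonlinear drift and unknown shock laws.

Second, under the same conditions and overlap, we identify the laws of both $Y_1^*$ and $\tilde Y_1$ given the type. This describes treatment heterogeneity without assuming that treatment preserves ranks. Two counterexamples show that the restrictions on the shock cannot be removed and that the strict inequality in the tail condition cannot be made weak.

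Third, on any compact subclass of the model, we construct MMD tests that have finite-sample level and are consistent against every fixed alternative in the model.

Section~\ref{sec:problem} states the model, Section~\ref{sec:method} gives the results, Section~\ref{sec:examples} works out the examples, and Section~\ref{sec:concl} concludes. The supplement after the references contains the proofs for Section~\ref{sec:method}.

\section{Problem Formulation}\label{sec:problem}

Outcomes at time $t$ lie in a Polish space $\Y_t$. We observe $m$ i.i.d.\ control pairs $(Y_0,Y_1)\sim G_0$ and $n$ i.i.d.\ treated pairs $(Y_0^*,Y_1^*)\sim F_0$. Their empirical laws are $G_m$ and $F_n$. The groups may differ in their types, but they share the mechanism that turns a type into untreated outcomes.

\begin{assumption}[Parallel trends with shocks]\label{a:model}
The maps $h_0:\R^p\to\Y_0$ and $h_1:\R^q\to\Y_1$ are Borel and injective, and $d:\R^p\to\R^q$ is Borel. Control outcomes satisfy \eqref{eq:model}, where $A\sim\nu$, $\varepsilon_0$ and $\varepsilon_1$ are independent. For the treated group,
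\[
Y_0^*=h_0(A^*+\varepsilon_0^*),\qquad \tilde Y_1=h_1\bigl(d(A^*)+\varepsilon_1^*\bigr),
\]
where $A^*\sim\nu^*$, $\varepsilon_0^*$ and $\varepsilon_1^*$ are independent and $\varepsilon_t^*\eqd\varepsilon_t$. The pair $(A^*,Y_1^*)$ is independent of $\varepsilon_0^*$. Finally, $\nu^*\ll\nu$, and $\E e^{c|A^*|}<\infty$ for some $c>0$.
\end{assumption}

We call a specification of all these objects, including $p$ and $q$, a \emph{structure}. The conditional law of $Y_1^*$ given $A^*$ is unrestricted. We consider the hypothesis of no marginal effect and the stronger hypothesis of no effect at any type:
\begin{align}
H_0&:\ \mu_1^*=\tilde\mu_1,\label{eq:null}\\
H_0^{\rm type}&:\ \mathcal L(Y_1^*\mid A^*=a)=\mathcal L(\tilde Y_1\mid A^*=a)\quad\text{for $\nu^*$-a.e.\ }a.\label{eq:nulltype}
\end{align}
A treatment that helps some types and harms others can satisfy \eqref{eq:null} and violate \eqref{eq:nulltype}.

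We impose three regularity conditions. None of their constants has to be known for identification.

\begin{assumption}[Types and drift]\label{a:drift}
On some open ball, $\nu$ is at least a positive multiple of Lebesgue measure. There is $L>0$ such that $|a-\bar a|\le L|d(a)-d(\bar a)|$ for all $a,\bar a$ in the support of $\nu$.
\end{assumption}

\begin{assumption}[Smooth baseline shock]\label{a:smooth}
$\E\varepsilon_0=0$, and there are $C,c>0$ such that $|\E e^{i\ip{s}{\varepsilon_0}}|\le Ce^{-c|s|^2}$ for all $s\in\R^p$.
\end{assumption}

\begin{assumption}[Latent tails]\label{a:tails}
There are $\gamma\in(1,2]$ and $\beta>2$ such that
\[
\E\exp(|\varepsilon_0|^\gamma)<\infty,\qquad \E\exp(|d(A)|^\beta)<\infty,\qquad \frac1\gamma+\frac1\beta<1 .
\]
\end{assumption}

The centering in Assumption~\ref{a:smooth} is a normalization. The decay condition holds whenever $\varepsilon_0$ has an independent nondegenerate Gaussian summand, however small. If $d(A)$ is bounded, any $\gamma\in(1,2]$ is allowed in Assumption~\ref{a:tails}. If $\varepsilon_0$ is sub-Gaussian, any $\beta>2$ is allowed. These are conditions on the latent scale, so observed outcomes may have arbitrarily heavy tails. Nothing is assumed about the law of $\varepsilon_1$.

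The model neither contains nor is contained in the CiC model. It drops monotonicity and lets the shock law change. In exchange, it needs paired data and a smooth baseline shock that does not carry over to the next period.

\section{Identification and Test of Homogeneity}\label{sec:method}

Let $X=A+\varepsilon_0$, and let $g$ be the density of $\varepsilon_0$. Objects belonging to a second structure carry a prime.

\subsection{The latent coordinates}

The first step is a stability bound. If $Y_1$ barely predicts a bounded function of $X$, then the average of that function over the shock is very small on a large set of types. This set may extend far outside the support of $\nu$.

\begin{lemma}[Quantitative completeness]\label{lem:complete}
Suppose that Assumptions~\ref{a:model}--\ref{a:tails} hold, and let $0<\theta<1-1/\beta$. There is $N_0$ such that, for every $N\ge N_0$ and every Borel $v:\R^p\to\C$ with $|v|\le1$,
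\[
\E\bigl|\E[v(X)\mid Y_1]\bigr|\le e^{-N}
\quad\Longrightarrow\quad
\sup_{|a|\le N^{\theta/2}}\bigl|\E\, v(a+\varepsilon_0)\bigr|\le\exp(-N^\theta).
\]
\end{lemma}

Suppose that a second structure generates the same $G_0$, and let $\chi=h_0^{-1}\circ h_0'$ be the change of coordinates. Initially $\chi$ is only a measurable bijection between sets of full Lebesgue measure. We apply Lemma~\ref{lem:complete} to plane waves in the second coordinate system. It follows that light-tailed mixtures of translates of $g$ have entire densities in that system. With $g_\xi(x)=e^{\ip{\xi}{x}}g(x)$, two such mixtures are related by
\begin{equation}\label{eq:tilt}
(g*g_\xi)(x)=e^{\ip{\xi}{x}}\,(g*g_{-\xi})(x),\qquad \xi\in\R^p .
\end{equation}
Hence $e^{\ip{\xi}{\chi}}$ is a ratio of entire functions of finite order for every $\xi$. This yields the next result.

\begin{proposition}[Polynomial change of coordinates]\label{prop:poly}
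If two structures satisfy Assumptions~\ref{a:model}--\ref{a:tails} and generate the same $G_0$, then $\chi$ agrees Lebesgue-a.e.\ with a polynomial map.
\end{proposition}

By symmetry, the inverse of $\chi$ is also polynomial. In one dimension this would force $\chi$ to be affine. In higher dimensions it leaves maps such as $(z_1,z_2)\mapsto(z_1,z_2+z_1^2)$. We exclude them by using Lemma~\ref{lem:complete} again to bound the derivative of $\chi$.

\subsection{The counterfactual distribution}

We now state the main result.

\begin{theorem}[Identification from two periods]\label{thm:main}
Suppose that two structures satisfy Assumptions~\ref{a:model}--\ref{a:tails} and generate the same control law $G_0$.
\begin{enumerate}
\item[(i)] We have $p'=p$, and there is an invertible affine map $\chi(z)=Qz+b$ such that
\[
h_0'=h_0\circ\chi\ \text{ Lebesgue-a.e.},\qquad Q\varepsilon_0'\eqd\varepsilon_0,\qquad (\chi(A'),Y_1')\eqd(A,Y_1).
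\]
\item[(ii)] If the structures also generate the same treated law $F_0$, then
\[
(\chi(A^{*\prime}),Y_1^{*\prime})\eqd(A^*,Y_1^*),\qquad (\chi(A^{*\prime}),\tilde Y_1')\eqd(A^*,\tilde Y_1).
\]
In particular, $(G_0,F_0)$ determines $\tilde\mu_1$, the law $\tilde F$ of $(Y_0^*,\tilde Y_1)$, and whether \eqref{eq:null} and \eqref{eq:nulltype} hold.
\end{enumerate}
\end{theorem}

The affine map only relabels the types, so it cannot be removed and it has no effect on causal conclusions. For integrable vector outcomes, part~(ii) identifies the distribution over treated units of the type-specific effect $\E[Y_1^*-\tilde Y_1\mid A^*]$.

The counterfactual is identified without separating $h_1$, $d$ and $\varepsilon_1$. These are also identified when the second period is as regular as the first.

\begin{corollary}[Identification of the drift]\label{cor:drift}
In Theorem~\ref{thm:main}(i), suppose further that in both structures $q=p$, the drift is Lipschitz on the support of the control types, and $\varepsilon_1$ satisfies the conditions placed on $\varepsilon_0$ in Assumptions~\ref{a:smooth} and~\ref{a:tails}. Then there is an invertible affine map $\chi_1(z)=Q_1z+b_1$ such that
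\[
h_1'=h_1\circ\chi_1\ \text{ Lebesgue-a.e.},\qquad Q_1\varepsilon_1'\eqd\varepsilon_1,\qquad \chi_1\circ d'=d\circ\chi\quad\nu'\text{-a.e.}
\]
\end{corollary}

Under these conditions the control panel determines the drift, whether or not it is an OT map.

\subsection{The test statistic and its finite-sample guarantee}

Let $\kappa$ be a continuous characteristic kernel on $\Y_0\times\Y_1$ with $\kappa(y,y)\le1$. Write $\MMD$ for the distance between kernel mean embeddings \citep{Gret}. Let $\Delta$ be a real functional of $(F_0,\tilde F)$ that is continuous under weak convergence. Two choices are of interest:
\begin{itemize}
\item $\Delta=\MMD(\mu_1^*,\tilde\mu_1)$, computed with a kernel of the same kind on $\Y_1$, vanishes exactly under \eqref{eq:null};
\item $\Delta=\MMD(F_0,\tilde F)$ vanishes exactly under \eqref{eq:nulltype}.
\end{itemize}

Fix a class $\Theta$ of structures satisfying Assumptions~\ref{a:model}--\ref{a:tails}. For $\vartheta\in\Theta$, write $G_\vartheta$, $F_\vartheta$, $\tilde F_\vartheta$ and $\Delta_\vartheta$ for the quantities it generates. We call $\Theta$ \emph{compact} if the set of triples $(G_\vartheta,F_\vartheta,\tilde F_\vartheta)$ is weakly compact.

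For Euclidean outcomes, one nonparametric example is obtained by fixing $p,q,\gamma,\beta$ and a constant $M$, and requiring the following:
\begin{enumerate}
\item[(a)] $h_0$, $h_1$ and $d$ are $M$-bi-Lipschitz and have norm at most $M$ at the origin;
\item[(b)] $\nu$ is at least $M^{-1}$ times Lebesgue measure on the unit ball, and $\nu^*\le M\nu$;
\item[(c)] Assumption~\ref{a:smooth} holds with $C=1/c=M$;
\item[(d)] $\E|\varepsilon_1|$, $\E|Y_1^*|$ and the two moments in Assumption~\ref{a:tails} are at most $M$.
\end{enumerate}
This class is compact by the theorems of Arzel\`a--Ascoli and Prokhorov, because each condition survives locally uniform limits of the maps and weak limits of the laws.

With $c_\alpha=1+\sqrt{2\log(2/\alpha)}$, define
\[
R_{n,m}(\vartheta)=\max\bigl\{\sqrt m\,\MMD(G_m,G_\vartheta),\ \sqrt n\,\MMD(F_n,F_\vartheta)\bigr\},
\]
\[
S_{n,m}=\inf_{\vartheta\in\Theta:\,\Delta_\vartheta=0}R_{n,m}(\vartheta),\qquad
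\mathcal I_{n,m}=\{\Delta_\vartheta:\ \vartheta\in\Theta,\ R_{n,m}(\vartheta)\le c_\alpha\}.
\]
We reject the hypothesis $\Delta=0$ when $S_{n,m}>c_\alpha$.

\begin{theorem}[Finite-sample level and consistency]\label{thm:test}
Let $\Theta$ be compact and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If the true structure lies in $\Theta$, then $\PP(\Delta\in\mathcal I_{n,m})\ge1-\alpha$ for all $n,m$. If also $\Delta=0$, then $\PP(S_{n,m}>c_\alpha)\le\alpha$.
\item[(ii)] If the true structure satisfies Assumptions~\ref{a:model}--\ref{a:tails} and $\Delta\ne0$, there is $c>0$ such that $\PP(S_{n,m}\le c_\alpha)\le2e^{-c\min(n,m)}$ whenever $\min(n,m)$ is large enough.
\item[(iii)] The diameter of $\mathcal I_{n,m}$ tends to zero as $\min(n,m)\to\infty$, uniformly over all data sets.
\end{enumerate}
\end{theorem}

Part~(i) is a standard inversion of a concentration bound. Parts~(ii) and~(iii) depend on Theorem~\ref{thm:main}. The alternative in part~(ii) need not belong to $\Theta$.

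\section{Analytic Examples}\label{sec:examples}

We consider three designs. The first shows why the transport counterfactual needs replacing. The other two show limits of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Scenario I: Changing noise and no treatment effect.}
Let $h_0$, $h_1$ and $d$ be the identity on $\R^p$, and let $\varepsilon_t\sim N(0,\sigma_t^2I)$ with $0<\sigma_0<\sigma_1$. Let $\nu$ be uniform on a ball, let $\nu^*\ll\nu$ differ from $\nu$, and set $Y_1^*=\tilde Y_1$. All four assumptions hold.

The pair $(\mu_1,\mu_1^*)$ arises from $(\mu_0,\mu_0^*)$ by convolution with a Gaussian density $\varphi$. For distinct densities $f$ and $f^*$, the Cauchy--Schwarz inequality gives
\[
\sqrt{(f*\varphi)(f^**\varphi)}>\sqrt{ff^*}*\varphi .
\]
So the Hellinger affinity between the groups strictly increases. An almost everywhere injective map preserves this affinity. Hence no such map, and in particular not the OT map, transports both groups. Any consistent test of the transport null rejects with probability tending to one, although treatment does nothing.

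\medskip\noindent
\textbf{Scenario II: The boundary of the tail condition.}
This is the classical Gaussian ambiguity of \citet{Rei}. Let $p=q=1$, let both $h_t$ be the identity, and let $d(a)=\lambda a$ with $1/2<\lambda<2$. Take $A$, $\varepsilon_0$ and $\varepsilon_1$ to be centered Gaussian with variances
\[
\frac1{8\lambda},\qquad \frac14-\frac1{8\lambda},\qquad \frac14-\frac\lambda8 .
\]
Let $A^*\eqd A+1$, and let $Y_1^*$ have a fixed law and be independent of everything else. Then $(G_0,F_0)$ does not depend on $\lambda$, whereas $\tilde\mu_1=N(\lambda,1/4)$. Assumptions~\ref{a:model}--\ref{a:smooth} hold, and both moments in Assumption~\ref{a:tails} are finite for $\gamma=\beta=2$. Thus Theorem~\ref{thm:main} becomes false if the boundary $1/\gamma+1/\beta=1$ is admitted.

\medskip\noindent
\textbf{Scenario III: Exponential shocks.}
Let $u(y)=\min\{\max(y,1),2\}$. For $\lambda\ge0$, define
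\[
\omega=1+\lambda u,\qquad W_0(y)=\int_0^y\omega,\qquad W_1(y)=\int_y^3\omega .
\]
Let $V$ have density proportional to $W_0W_1/\omega^2$ on $[1,2]$. Given $V$, draw $Y_0$ and $Y_1$ independently, with densities proportional to $\omega$ on $(0,V)$ and $(V,3)$, respectively. Then
\[
\log W_0(Y_0)=\log W_0(V)-E_0,\qquad -\log W_1(Y_1)=-\log W_1(V)+E_1,
\]
where $E_0$ and $E_1$ are standard exponential and $V,E_0,E_1$ are independent. This is model \eqref{eq:model} with a bounded type, a bi-Lipschitz drift and increasing production functions. For $0<y_0<y_1<3$, the density of $G_0$ is proportional to
\[
\omega(y_0)\,\omega(y_1)\int_{u(y_0)}^{u(y_1)}\frac{dv}{(1+\lambda v)^2}=u(y_1)-u(y_0),
\]
which is free of $\lambda$.

Put $f^*=\frac34(2-u)^2$ on $(0,2)$. In the treated group, give $V$ the density $-W_0\,(f^*/\omega)'$ on $[1,2]$, and choose $Y_1^*$ as in Scenario~II. Then $Y_0^*$ has density $f^*$, so $F_0$ is also free of $\lambda$. On $[1,2]$, the counterfactual density is
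\[
y\mapsto-\omega(y)\int_1^y\frac{W_0}{W_1}\Bigl(\frac{f^*}{\omega}\Bigr)' .
\]
Its right derivative at $1$ is $3(2+3\lambda)/(8+14\lambda)$, which varies with $\lambda$. Some restriction on the shock law is therefore necessary, even for bounded scalar types.

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{a:model}--\ref{a:tails}, the dependence within a two-period panel can replace the monotonicity on which CiC and OT counterfactuals rely. It determines the latent coordinates up to an affine map, and with them the counterfactual law for almost every treated type. The result holds in every dimension and for outcomes in general spaces. The accompanying tests are conservative and require optimization over a prespecified compact class. We have not established convergence rates, local power, or an efficient algorithm.

\appendix
\section{Supplement: Proofs}

Write $B=d(A)$ and $\hat f(s)=\int e^{i\ip sx}f(x)\,dx$. The pairing $\ip{\cdot}{\cdot}$ is extended bilinearly to complex vectors. The constants $C,c>0$ may change from line to line, and may depend on the structures and on fixed exponents.

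\subsection{Preliminary facts}

We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Lusin--Souslin theorem.} A Borel injection between Polish spaces has a Borel image and a Borel inverse on that image.
\item[(F2)] \emph{Hadamard factorization.} Suppose that two nonzero entire functions on $\C$ have order at most $\rho$ and the same zeros, with multiplicity. Then their ratio is the exponential of a polynomial of degree at most $\rho$.
\item[(F3)] \emph{Cancellation of a shock.} Suppose that $(U+\varepsilon,W)\eqd(U'+\varepsilon',W')$ and $\varepsilon\eqd\varepsilon'$, where $\varepsilon$ is independent of $(U,W)$ and $\varepsilon'$ of $(U',W')$. If $U$ and $U'$ each have a finite exponential moment, then $(U,W)\eqd(U',W')$.
\end{enumerate}
To verify (F3), fix a Borel set $D$. The function $s\mapsto\E[1_D(W)e^{i\ip sU}]$ and its primed version are real analytic. They agree near $0$, where the characteristic function of the shock is nonzero. Hence they agree everywhere.

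\begin{lemma}\label{lem:g}
Under Assumptions~\ref{a:smooth} and~\ref{a:tails}, $g$ extends to an entire function, and
\begin{equation}\label{eq:gdecay}
g(x)\le Ce^{-c|x|^\gamma},\qquad x\in\R^p .
\end{equation}
If $v$ is Borel and $|v|\le1$, then $w(a)=\E\,v(a+\varepsilon_0)$ extends to an entire function. It satisfies $|w|\le1$ on $\R^p$ and $|w(x+iy)|\le Ce^{C|y|^2}$, with $C$ independent of $v$.
\end{lemma}

\begin{proof}
Fourier inversion gives the entire extension
\[
g(x+iy)=(2\pi)^{-p}\int e^{-i\ip sx}e^{\ip sy}\hat g(s)\,ds,
\]
and shows that $g$ is bounded and Lipschitz on $\R^p$. Thus $g\ge g(x)/2$ on a ball about $x$ of radius $cg(x)\le1$. It follows that $g(x)^{p+1}\le C\,\PP(|\varepsilon_0|\ge|x|-1)$, which gives \eqref{eq:gdecay}.

Every derivative of $\hat g$ is bounded. Apply the interpolation inequality $\|f\|_{C^k}\le C_k\|f\|_{C^0}^{1/2}\|f\|_{C^{2k}}^{1/2}$ on unit balls. It shows that every derivative of $\hat g$ has Gaussian decay. Integrating by parts $2p$ times in the inversion formula now gives
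\[
|g(x+iy)|\le C(1+|x|)^{-2p}e^{C|y|^2}.
\]
The claims about $w(a)=\int v(x)g(x-a)\,dx$ follow.
\end{proof}

The next lemma is a standard form of propagation of smallness.

\begin{lemma}\label{lem:prop}
(a) Let $f$ be entire on $\C$, let $0<r\le R$, and let $k\ge1$ be an integer. Then
\[
\sup_{[-R,R]}|f|\le(2R/r)^k\sup_{[-r,r]}|f|+2^{2-k}\sup_{|z|\le4R}|f(z)| .
\]
(b) Fix $C_0,\rho>0$, $\eta\in(0,1)$ and an open ball $\mathcal B\subset\R^j$. The following holds for all sufficiently large $N$. If $f$ is entire on $\C^j$, $|f(z)|\le C_0\exp(C_0|z|^\rho)$, and $|f|\le e^{-N}$ on $\mathcal B$, then $|f(x)|\le\exp(-N^\eta)$ for all real $x$ with $|x|\le N^{\eta/\rho}$.
\end{lemma}

\begin{proof}
(a) Let $M$ be the last supremum, and let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at $0$. Cauchy's estimates give $|f(z)-P(z)|\le2M(|z|/4R)^k$ for $|z|\le R$. The extremal property of Chebyshev polynomials gives
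\[
\sup_{[-R,R]}|P|\le(2R/r)^k\sup_{[-r,r]}|P|\le(2R/r)^k\sup_{[-r,r]}|f|+2M2^{-k}.
\]
Adding the remainder $2M4^{-k}$ proves the claim.

(b) Apply (a) on each real line through the center of $\mathcal B$, with $R=2N^{\eta/\rho}$ and $k=\lceil N^{(1+\eta)/2}\rceil$. The resulting bound is $\exp(Ck\log N-N)+2^{2-k}\exp(CN^\eta)$. This is at most $\exp(-N^\eta)$ for large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}

Let $\rho=\beta/(\beta-1)$, and choose $\eta\in(0,1)$ with $\eta^4/\rho=\theta$. Set
\[
w(a)=\E\,v(a+\varepsilon_0),\qquad T=N^{\eta/\rho},\qquad \ell=T^{\eta^2}.
\]
Throughout, $N$ is large, and no constant depends on $v$ or $N$.

\medskip\noindent
\emph{Step 1: a bound on frequencies up to $T$.}
Define $\Phi(t)=\E[w(A)e^{i\ip tB}]$. By Assumption~\ref{a:tails} and Young's inequality, $\Phi$ is entire and $|\Phi(t)|\le C\exp(C|t|^\rho)$. By (F1), $B+\varepsilon_1$ is a Borel function of $Y_1$. Hence, for real $t$,
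\[
|\Phi(t)|\,\bigl|\E e^{i\ip t{\varepsilon_1}}\bigr|=\bigl|\E[v(X)e^{i\ip t{B+\varepsilon_1}}]\bigr|\le e^{-N}.
\]
So $|\Phi|\le2e^{-N}$ on a fixed ball about $0$. Apply Lemma~\ref{lem:prop}(b) to $\Phi/2$. Since $N^\eta\ge T$, we obtain
\begin{equation}\label{eq:Phi}
|\Phi(t)|\le2e^{-T},\qquad t\in\R^q,\ |t|\le T .
\end{equation}

Let the ball in Assumption~\ref{a:drift} have radius $3r_0$, and let $\mathcal B$ be the concentric ball of radius $r_0$. We claim that $|w|\le e^{-\ell}$ on $\mathcal B$. Suppose instead that $|w(a_1)|>e^{-\ell}$ for some $a_1\in\mathcal B$.

\medskip\noindent
\emph{Step 2: a point near which $w$ varies slowly.}
Consider the entire function
\[
H(a)=w(a)\exp\bigl(-\ell\ip{a-a_1}{a-a_1}/r_0^2\bigr).
\]
Let $a_0$ maximize $|H|$ over $\R^p$. Then $|w(a_0)|\ge|H(a_0)|>e^{-\ell}$. Since $|w|\le1$, we also have $|a_0-a_1|<r_0$.

For $|y|\le1$, Lemma~\ref{lem:g} gives $|H(x+iy)|\le Ce^{\ell/r_0^2}\le e^{C\ell}|H(a_0)|$. The three-lines theorem, applied in the direction of $y$, improves this to
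\[
|H(x+iy)|\le e^{C\ell|y|}|H(a_0)|,\qquad |y|\le1 .
\]
Cauchy's estimate on circles of radius $1/\ell$ then gives $|\nabla H|\le C\ell|H(a_0)|$ on $\R^p$. Therefore, for some constant $C_1$,
\begin{equation}\label{eq:slow}
\Bigl|\frac{w(a)}{w(a_0)}-1\Bigr|\le e^{C_1\ell|a-a_0|}-1,\qquad
\Bigl|\frac{w(a)}{w(a_0)}\Bigr|\le e^\ell,\qquad a\in\R^p .
\end{equation}
The second bound is immediate, and it implies the first when $|a-a_0|>1$. When $|a-a_0|\le1$, the first follows from the gradient bound and the identity
\[
\frac{w(a)}{w(a_0)}=\frac{H(a)}{H(a_0)}\exp\Bigl(\frac{\ell}{r_0^2}\bigl(|a-a_1|^2-|a_0-a_1|^2\bigr)\Bigr).
\]

\medskip\noindent
\emph{Step 3: a localized kernel.}
We use a construction going back to \citet{Ing}. Choose $\eta_1\in(\eta,1)$ and set $c_k=c_0k^{-1/\eta_1}$, where $c_0>0$ is small enough that $2\sqrt q\sum_kc_k\le1$. Define
\[
K(x)=\prod_{j=1}^q\prod_{k\ge1}\Bigl(\frac{\sin c_kx_j}{c_kx_j}\Bigr)^2 .
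\]
This is the characteristic function of a vector $Z$ whose coordinates are sums of independent uniform variables, and $|Z|\le1$. Hence $K(x)\ge\cos1>1/2$ for $|x|\le1$. For each $j$, at least $\lfloor(c_0|x_j|/e)^{\eta_1}\rfloor$ factors are at most $e^{-2}$. Hence $0\le K(x)\le Ce^{-|x|^\eta}$.

Let $(\bar A,\bar B)$ be a copy of $(A,B)$, with $A$, $\bar A$ and $Z$ independent. Put $r=1/(8C_1\ell)$ and $\mathcal E=\{|\bar A-a_0|\le r\}$. Define
\[
I=\E\bigl[w(A)K(T(B-\bar B))1_{\mathcal E}\bigr]
=\E\bigl[\Phi(TZ)e^{-iT\ip Z{\bar B}}1_{\mathcal E}\bigr].
\]
By \eqref{eq:Phi}, $|I|\le2e^{-T}$.

\medskip\noindent
\emph{Step 4: a lower bound for $|I|$.}
Write $s=|B-\bar B|$. On $\mathcal E$, Assumption~\ref{a:drift} gives $|A-a_0|\le r+Ls$.

On $\mathcal E\cap\{s\le r/L\}$ we have $|A-a_0|\le2r$. So \eqref{eq:slow} gives $\operatorname{Re}\{w(A)/w(a_0)\}\ge1/2$ there. This event contains $\mathcal E\cap\{s\le1/T\}$, on which the kernel is at least $1/2$. To bound the probability of the latter event, note that
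\[
\PP(|A-a_0|\le r,\ |B|\le T)\ge cr^p-Ce^{-T}\ge cT^{-p}.
\]
Partition the ball of radius $T$ in $\R^q$ into at most $CT^{2q}$ Borel cells $D$ of diameter at most $1/T$. The Cauchy--Schwarz inequality gives
\[
\PP(\mathcal E,\ s\le1/T)\ge\sum_D\PP(|A-a_0|\le r,\ B\in D)^2\ge cT^{-2p-2q}.
\]
Thus $\mathcal E\cap\{s\le r/L\}$ contributes at least $cT^{-2p-2q}$ to $\operatorname{Re}\{I/w(a_0)\}$.

On $\mathcal E\cap\{s>r/L\}$ we have $|A-a_0|\le2Ls$. The two bounds in \eqref{eq:slow}, together with $\ell=o(T^\eta)$, give
\[
\log\Bigl|\frac{w(A)}{w(a_0)}\Bigr|\le C\ell\min(s,1)\le C\ell s^\eta\le\tfrac12(Ts)^\eta .
\]
On this event the kernel is at most $Ce^{-(Ts)^\eta}$, and $Ts\ge cT^{1-\eta^2}$. So its contribution to $I/w(a_0)$ has modulus at most $C\exp(-cT^{\eta(1-\eta^2)})$.

Combining the two events gives
\[
2e^{-T}\ge|I|\ge ce^{-\ell}T^{-2p-2q}.
\]
This is false for large $N$, because $\ell=o(T)$. Hence $|w|\le e^{-\ell}$ on $\mathcal B$, as claimed.

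\medskip\noindent
\emph{Step 5: enlarging the ball.}
By Lemma~\ref{lem:g}, we may apply Lemma~\ref{lem:prop}(b) to $w$, with growth exponent $2$ and with $\ell$ in place of $N$. It gives $|w(a)|\le\exp(-\ell^\eta)$ for $|a|\le\ell^{\eta/2}$. Since $\ell^\eta=N^\theta$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

\emph{Step 1: the change of coordinates.}
The characteristic functions of $X$ and $X'$ have Gaussian decay. Their densities $\pi$ and $\pi'$ are therefore real analytic, and so positive almost everywhere. We also have $h_0(X)\eqd h_0'(X')$. By (F1), the maps
\[
\phi=(h_0')^{-1}\circ h_0,\qquad \chi=h_0^{-1}\circ h_0'
\]
are mutually inverse Borel bijections between sets of full Lebesgue measure in $\R^p$ and $\R^{p'}$. Moreover, $(\phi(X),Y_1)\eqd(X',Y_1')$, so both maps preserve null sets. For integrable $f$, the image of $f(x)\,dx$ under $\phi$ has density
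\[
f^\sharp=(f\circ\chi)\,J,\qquad\text{where } J=\pi'/(\pi\circ\chi).
\]

\medskip\noindent
\emph{Step 2: Fourier decay.}
For $\zeta\in\R^{p'}$, put $w_\zeta(a)=\E\,e^{i\ip\zeta{\phi(a+\varepsilon_0)}}$. Since $\varepsilon_0'$ is independent of $(A',Y_1')$,
\[
\E\bigl|\E[e^{i\ip\zeta{\phi(X)}}\mid Y_1]\bigr|\le\bigl|\E e^{i\ip\zeta{\varepsilon_0'}}\bigr|\le Ce^{-c|\zeta|^2}.
\]
By Assumption~\ref{a:tails}, we can fix $\theta$ with $1/\gamma<\theta<1-1/\beta$. Then $2\theta\ge\gamma\theta>1$. Apply Lemma~\ref{lem:complete} with a slightly larger exponent, to absorb constants. For all sufficiently large $|\zeta|$, we obtain
\begin{equation}\label{eq:decay}
|w_\zeta(a)|\le\exp(-|\zeta|^{2\theta})\qquad\text{whenever } a\in\R^p,\ |a|\le|\zeta|^\theta .
\end{equation}

Fix $\sigma\in(1,\gamma\theta)$ and $\xi\in\R^p$. The Fourier transform of $(g*g_\xi)^\sharp$ at $\zeta$ is $\int w_\zeta(a)g_\xi(a)\,da$. Split this integral at $|a|=|\zeta|^\theta$. Use \eqref{eq:decay} inside, and use $|w_\zeta|\le1$ and $\int_{|a|>R}g_\xi\le C_\xi e^{-R^\gamma/2}$ outside. The transform is then bounded by $C_\xi e^{-|\zeta|^\sigma}$.

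By Fourier inversion, $(g*g_\xi)^\sharp$ agrees almost everywhere with an entire function $U_\xi$ satisfying
\[
|U_\xi(z)|\le C_\xi\exp\bigl(C|z|^{\sigma/(\sigma-1)}\bigr).
\]
On $\R^{p'}$, the function $U_\xi$ is nonnegative and has positive integral.

\medskip\noindent
\emph{Step 3: zeros and poles.}
Identity \eqref{eq:tilt} follows by writing $e^{\ip\xi a}=e^{\ip\xi x}e^{-\ip\xi{x-a}}$ inside the convolution. It yields
\begin{equation}\label{eq:U}
U_\xi=e^{\ip\xi\chi}\,U_{-\xi}\qquad\text{a.e.\ on }\R^{p'} .
\end{equation}
Fix $\xi$, and apply \eqref{eq:U} to both $\xi$ and $\xi/k$. By analytic continuation,
\[
U_\xi\,(U_{-\xi/k})^k=U_{-\xi}\,(U_{\xi/k})^k\qquad\text{on }\C^{p'},\quad k=1,2,\dots
\]
Choose a real point $z_0$ at which all the countably many functions $U_{\pm\xi/k}$ are positive. Restrict to a complex line through $z_0$. There, the order of each zero or pole of $U_\xi/U_{-\xi}$ is divisible by every $k$. So this ratio has no zeros or poles on the line. By (F2), its logarithm on the line is a polynomial of degree at most $\sigma/(\sigma-1)$.

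This holds on every line through $z_0$. Hence the Taylor series of $\log(U_\xi/U_{-\xi})$ at $z_0$ terminates, and it defines a real polynomial $P_\xi$. By analytic continuation, $U_\xi=e^{P_\xi}U_{-\xi}$ everywhere. Comparison with \eqref{eq:U} gives $\ip\xi\chi=P_\xi$ almost everywhere. Taking $\xi$ to be each coordinate vector completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We keep the notation of the preceding proof. Apply Proposition~\ref{prop:poly} in both directions, and replace $\phi$ and $\chi$ by their polynomial versions. They are inverse to each other almost everywhere, hence everywhere. The chain rule gives $p'=p$. It also shows that the polynomials $\det\nabla\chi$ and $(\det\nabla\phi)\circ\chi$ have product $1$. So $J=|\det\nabla\chi|$ is a positive constant.

\medskip\noindent
\emph{Step 1: $\chi$ is affine.}
For real $a$, the function $z\mapsto Jg(\chi(z)-a)$ is entire, and its restriction to $\R^p$ has Fourier transform $w_\zeta(a)$. By \eqref{eq:decay} and $2\theta>1$, the inversion formula extends to complex $z$. Use $|w_\zeta(a)|\le1$ for $|\zeta|\le C(1+|a|)^{1/\theta}$, and use \eqref{eq:decay} for the remaining $\zeta$. This gives
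\begin{equation}\label{eq:strip}
|g(\chi(z)-a)|\le C\int e^{5|\zeta|}|w_\zeta(a)|\,d\zeta\le\exp\bigl(C(1+|a|)^{1/\theta}\bigr),\qquad|\operatorname{Im}z|\le5 .
\end{equation}

Fix $x_0$ with $g(x_0)>0$. For $x\in\R^p$ and a real unit vector $e$, define
\[
P(t)=\chi(\phi(x)+te)-x,\qquad f(t)=g(x_0+P(t)),\qquad \Lambda=(1+|x|)^{1/\theta}.
\]
Then $f(0)=g(x_0)$. Taking $a=x-x_0$ in \eqref{eq:strip} gives $|f(t)|\le e^{C\Lambda}$ for complex $|t|\le5$. No constant in this step depends on $x$ or $e$.

Fix $1+\deg\chi$ disjoint closed subintervals of $[0,1]$, each of length $2r>0$, and let $\mathcal J$ be one of them. Apply Lemma~\ref{lem:prop}(a) about the midpoint of $\mathcal J$, with $R=1$. For every $k\ge1$,
\[
g(x_0)\le(2/r)^k\sup_{\mathcal J}|f|+2^{2-k}e^{C\Lambda}.
\]
Choose $k\le C\Lambda$ so that the last term is at most $g(x_0)/2$. Then $\sup_{\mathcal J}|f|\ge e^{-C\Lambda}$. By \eqref{eq:gdecay}, some $t\in\mathcal J$ satisfies $|P(t)|\le C\Lambda^{1/\gamma}$.

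The polynomial $P$ has degree at most $\deg\chi$. We have bounded it at $1+\deg\chi$ points whose mutual distances are bounded below. Lagrange interpolation therefore bounds its derivative at $0$:
\[
|\nabla\chi(\phi(x))\,e|\le C(1+|x|)^{1/(\gamma\theta)} .
\]
The entries of $(\nabla\chi)\circ\phi$ are polynomials. Since $\gamma\theta>1$, they grow sublinearly, so they are constant. As $\phi$ is onto, $\chi(z)=Qz+b$ with $Q$ invertible. By the definition of $\chi$, we have $h_0'=h_0\circ\chi$ almost everywhere.

\medskip\noindent
\emph{Step 2: separating the type from the shock.}
The scale is now known, and we adapt the factorization argument of \citet{GLL}. In the second structure, replace the types of both groups by their images under $\chi$, and multiply the baseline shocks by $Q$. Then
\[
(A+\varepsilon_0,Y_1)\eqd(A'+\varepsilon_0',Y_1').
\]
In particular, $\E A=\E A'$. For Borel $D\subset\Y_1$, define $\Psi_D(s)=\E[1_D(Y_1)e^{i\ip sA}]$, and define $\Psi_D'$ in the same way from the second structure. Since $|A|\le C+L|B|$, the function $\Psi_D$ is entire of order at most $\beta/(\beta-1)<2$. Likewise, $\Psi_D'$ has order less than $2$. For real $s$,
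\begin{equation}\label{eq:cf}
\Psi_D(s)\,\E e^{i\ip s{\varepsilon_0}}=\Psi_D'(s)\,\E e^{i\ip s{\varepsilon_0'}} .
\end{equation}
Hence $\Psi_{D_1}\Psi'_{D_2}=\Psi_{D_2}\Psi'_{D_1}$ for real $s$ near $0$, and therefore on $\C^p$.

For each $s\in\C^p$, some $\Psi_D(s)$ is nonzero. Otherwise $\E[e^{i\ip sA}\mid Y_1]=0$. Multiplying by $e^{i\ip t{B+\varepsilon_1}}$ and taking expectations would give $\E[e^{i\ip sA}e^{i\ip tB}]=0$ for small real $t$, and then for all $t$ by analyticity. This would force $\E[e^{i\ip sA}\mid B]=0$, which is impossible because $A$ is a function of $B$. The same reasoning applies to the second structure.

The families $(\Psi_D(s))_D$ and $(\Psi'_D(s))_D$ are thus nonzero and proportional at every $s$. Write $\Psi_D'=u\Psi_D$. The function $u$ has no zeros. It is entire, because it is locally a ratio $\Psi_D'/\Psi_D$ with nonzero denominator.

Take $D=\Y_1$ and apply (F2) on each complex line through $0$. Since $u(0)=1$, this shows that $\log u$ is linear. Its gradient is $i(\E A'-\E A)=0$, so $u\equiv1$. Therefore $(A',Y_1')\eqd(A,Y_1)$. The function $\Psi_{\Y_1}$ is nonzero on a dense subset of $\R^p$, so \eqref{eq:cf} also gives $\varepsilon_0'\eqd\varepsilon_0$. This proves~(i).

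\medskip\noindent
\emph{Step 3: the treated group.}
We keep the relabeling of Step~2. The treated baseline indices have Lebesgue densities, so the exceptional null set in~(i) plays no role. Equality of the treated laws gives
\[
(A^*+\varepsilon_0^*,Y_1^*)\eqd(A^{*\prime}+\varepsilon_0^{*\prime},Y_1^{*\prime}).
\]
By (F3), $(A^*,Y_1^*)\eqd(A^{*\prime},Y_1^{*\prime})$.

In each structure, the conditional law of $\tilde Y_1$ given $A^*=a$ is the conditional law of $Y_1$ given $A=a$. By~(i), these conditional laws agree between the structures for $\nu$-a.e.\ $a$, and hence for $\nu^*$-a.e.\ $a$. Thus $(A^*,\tilde Y_1)\eqd(A^{*\prime},\tilde Y_1')$. Adding the independent baseline shock to the first component and applying $h_0$ shows that $\tilde F$ is the same in both structures. This proves~(ii). \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

The drift is bi-Lipschitz on the support of $\nu$. By invariance of domain, it maps the ball in Assumption~\ref{a:drift} onto an open set. Since $d$ is Lipschitz, the law of $B$ is at least a positive multiple of Lebesgue measure on that set. Also, $\E\exp(|A|^{\beta_1})<\infty$ for every $\beta_1\in(0,\beta)$, and we can choose $\beta_1$ with $1/\gamma+1/\beta_1<1$.

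The control group therefore satisfies our assumptions with the periods exchanged, with type $B$ and drift $d^{-1}$. Theorem~\ref{thm:main}(i) uses only the control group. It provides $\chi_1$ and the claims about $h_1'$ and $\varepsilon_1'$.

Now apply $h_1^{-1}$ to the second component of $(\chi(A'),Y_1')\eqd(A,Y_1)$, and cancel the shock by (F3). We obtain $(\chi(A'),\chi_1(d'(A')))\eqd(A,d(A))$, which is the remaining claim. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

By (F1) and (F3), $F_0=\tilde F$ holds if and only if $(A^*,Y_1^*)\eqd(A^*,\tilde Y_1)$. This justifies the statement that $\MMD(F_0,\tilde F)$ vanishes exactly under \eqref{eq:nulltype}.

We have $\E\,\MMD^2(F_n,F_0)\le1/n$. Changing one observation changes $\MMD(F_n,F_0)$ by at most $2/n$. As in \citet{Gret}, McDiarmid's inequality gives
\begin{equation}\label{eq:conc}
\PP\bigl(\MMD(F_n,F_0)>n^{-1/2}+t\bigr)\le e^{-nt^2/2},\qquad t>0 .
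\end{equation}
The same bound holds for $G_m$, with $m$ in place of $n$.

(i) By \eqref{eq:conc} and a union bound, the true structure satisfies $R_{n,m}\le c_\alpha$ with probability at least $1-\alpha$. Both claims follow.

(ii) If no $\vartheta\in\Theta$ has $\Delta_\vartheta=0$, then $S_{n,m}=\infty$. Otherwise, the pairs $(G_\vartheta,F_\vartheta)$ with $\Delta_\vartheta=0$ form a nonempty weakly compact set. By Theorem~\ref{thm:main}, this set does not contain $(G_0,F_0)$. The MMD is weakly continuous and separates laws, so
\[
\delta=\inf_{\vartheta\in\Theta:\,\Delta_\vartheta=0}\max\{\MMD(G_0,G_\vartheta),\MMD(F_0,F_\vartheta)\}>0 .
\]
Let $k=\min(n,m)$. If both empirical MMD errors are at most $\delta/2$, then $S_{n,m}\ge\sqrt k\,\delta/2$, which exceeds $c_\alpha$ for large $k$. By \eqref{eq:conc}, this event fails with probability at most $2e^{-k\delta^2/32}$ once $k^{-1/2}\le\delta/4$.

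(iii) Suppose the claim fails. Then there are $\epsilon>0$, sample sizes with $\min(n,m)\to\infty$, and structures $\vartheta_j,\vartheta_j'\in\Theta$ retained by the same data set such that $|\Delta_{\vartheta_j}-\Delta_{\vartheta_j'}|\ge\epsilon$. By the triangle inequality, the MMD between their control laws tends to zero, and so does the MMD between their treated laws. Compactness gives two structures in $\Theta$ with the same observable laws whose values of $\Delta$ differ by at least $\epsilon$. This contradicts Theorem~\ref{thm:main}. \qed

\end{document}
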